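# Approximate Labeling via Graph Cuts: A Short Proof Based on Cost Shares

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short proof is given of the theorem of Komodakis and Tziritas that the primal-dual graph-cut algorithm PD1 returns a labeling and a feasible dual solution whose values are within a factor $2d_{\max}/d_{\min}$. As in their work, label costs and edge weights are nonnegative, and the label distance need only be zero on equal labels and positive on distinct ones. The proof charges the cost of a labeling to its vertices and asks, for each label, whether a flow can cover these charges. If not, a minimum cut lowers the total charge. If so, the flow is the dual solution for that label. Heights are compared only in the last pass over the labels, and termination holds for real data. The same identity gives the guarantees of PD2 for metrics, its equivalence with α-expansion when $\mu=1$, and the results on PD3 for nonmetrics. For PD2 and PD3 we state explicit conventions for the repair steps that the original describes only by their effect. No polynomial bound on the number of passes is claimed.

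**Index Terms**—Graph cuts, metric labeling, Markov Random Fields, linear programming, primal-dual algorithms, dual fitting.

## 1 Introduction

Stereo matching, image restoration, and motion estimation all call for a label at each pixel that fits the data and agrees with nearby labels. In the usual model [4], one is given a finite graph $(\mathcal V,\mathcal E)$, a finite set $\mathcal L$ of at least two labels, label costs $c_p(a)\ge0$, edge weights $w_{pq}\ge0$, and a distance $d$ between labels. Each edge is listed in $\mathcal E$ in one orientation. For $(p,q)\in\mathcal E$, write $\theta_{pq}(a,b)=\theta_{qp}(b,a)=w_{pq}d(a,b)$. The task is to find a labeling $x$ minimizing

$$\mathrm{COST}(x)=\sum_p c_p(x_p)+\sum_{(p,q)\in\mathcal E}\theta_{pq}(x_p,x_q).\tag{1}$$

We assume throughout that $d(a,a)=0$ and that $d(a,b)>0$ for $a\ne b$. Symmetry is never used, and the triangle inequality is assumed only in Section 5. Let $d_{\min}$ and $d_{\max}$ be the extreme distances between distinct labels, and put $f=2d_{\max}/d_{\min}$ and $u_{pq}=u_{qp}=w_{pq}d_{\min}/2$. Then

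$$2u_{pq}\le\theta_{pq}(a,b)\le f\,u_{pq}\qquad(a\ne b).\tag{2}$$

Komodakis and Tziritas [1] showed that graph cuts can achieve the factor $f$ and certify it by a solution of a dual linear program (LP). Their basic result, [1, Theorem 4.1], concerns an algorithm called PD1. Its analysis follows the *height* of each label at each vertex from one iteration to the next. It rests on three properties of a relabeling rule based on unsaturated paths, whose full proofs are in the report [2].

This paper replaces that analysis by one formula for the capacity of a cut. The contributions are as follows.

1. **The factor $f$ needs no invariant.** Any labeling can be either improved or certified by $|\mathcal L|$ maximum flows, with fixed capacities on the edges of the graph (Theorem 3.2). No dual variable is stored between labelings, and nonmetric distances need no special treatment.

2. **The same argument proves the theorem for PD1 itself** (Theorem 4.1). It remains only to observe that each edge is in one of four states. This also removes the integrality assumption that [1] uses for termination.

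3. **The other algorithms of [1] follow by substitution.** The formula gives the guarantee of PD2 for metrics, the guarantees of PD3$_a$ and PD3$_c$, and the descriptions of PD2 and PD3$_b$ as expansion algorithms. Our conventions for their repair steps are stated in Sections 5 and 6.

Section 2 discusses earlier work, and Section 3 develops the common argument. Sections 4, 5, and 6 apply it to PD1, PD2, and PD3, and Section 7 concludes. The only result used without proof is the max-flow min-cut theorem.

## 2 Related Work

One line of work rounds an optimal solution of an LP relaxation, following Kleinberg and Tardos [4] and Chekuri et al. [5]. Another uses local search. Boykov, Veksler, and Zabih [3] proved that, for a metric, a labeling that no α-expansion improves is within a factor $f$ of the optimum. They also noted that a nonmetric distance can be replaced by a Potts distance. Their proof is short, but it compares the result with an optimal labeling and produces no dual solution. Our estimate for relabeling a set of vertices is essentially theirs. For Potts distances, Lang, Sontag, and Vijayaraghavan [9] showed that such a local minimum is optimal for the LP relaxation of a reweighted instance.

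The closest work is the primal-dual line itself [1], [2]. It was continued by the Fast-PD algorithm [6], which Kolmogorov [7] rederived in terms of reparameterizations, and was extended to higher-order energies by Fix, Wang, and Zabih [8]. The algorithms in Sections 4–6 are those of [1]. Our shares are its active balance variables, and our potential $Z$ is its approximate primal function.

The tools are classical as well. Lemma 3.1 is an algorithmic form of Gale's feasibility theorem [10], and we prove it in full. Expressing a cut capacity as an energy plus a constant is standard in graph-cut methods [7], [12]. Scaling a vector of charges into a feasible dual solution is known as dual fitting [13], and [1] already applies it to PD2 and PD3. Our contribution is the way these tools are combined, together with the resulting proof.

## 3 The Primal-Dual Schema via Cost Shares

A dual vector $y$ consists of numbers $y_{pq}(a)=-y_{qp}(a)$, one for each label $a$ and ordered pair of neighbors $p\sim q$. Its *heights* and its *value* are

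$$h_p(a)=c_p(a)+\sum_{q\sim p}y_{pq}(a),\qquad D(y)=\sum_p\min_a h_p(a).$$

It is *feasible* if $y_{pq}(a)+y_{qp}(b)\le\theta_{pq}(a,b)$ for all $p\sim q$ and all $a,b$.

Given a labeling $x$, call $s_{pq}=y_{pq}(x_p)$ the *share* of $p$ in the edge $pq$, and $\ell_{pq}=s_{pq}+s_{qp}$ the *load* of the edge. The total of the active heights is

$$Z=\sum_p h_p(x_p)=\sum_p c_p(x_p)+\sum_{(p,q)\in\mathcal E}\ell_{pq}.\tag{3}$$

If $y$ is feasible, then $D(y)\le Z\le\mathrm{COST}(x)$ for every $x$, so $D(y)$ is a lower bound on the optimum. It is the dual objective of the relaxation of [5].

A labeling $x$ and a feasible $y$ satisfy *relaxed complementary slackness* with factors $f_1,f_2$ if, at all vertices and edges,

$$\min_a h_p(a)\ge \frac{c_p(x_p)}{f_1}+\sum_{q\sim p}s_{pq},\qquad \ell_{pq}\ge\frac{\theta_{pq}(x_p,x_q)}{f_2}.\tag{4}$$

Summing (4) gives $\mathrm{COST}(x)\le\max(f_1,f_2)\,D(y)$.

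We will also use the following consequence of (2) and $c_p\ge0$.

**Scaling Principle.** *If $\rho\ge1$ and $y_{pq}(a)\le\rho\,u_{pq}$ for all $p\sim q$ and $a$, then $y/\rho$ is feasible, and its heights are at least $h_p(a)/\rho$.*

### 3.1 One Maximum Flow

Fix a label $\alpha$, a dual vector $y$, a real *charge* $z_p$ for each vertex, and a *ceiling* $U_{pq}\ge y_{pq}(\alpha)$ for each ordered pair of neighbors. With $t^+=\max(t,0)$, form the network that has

- an arc $p\to q$ of capacity $U_{pq}-y_{pq}(\alpha)$ for all $p\sim q$;
- an arc from the source to each $p$, of capacity $(z_p-h_p(\alpha))^+$;
- an arc from each $p$ to the sink, of capacity $(h_p(\alpha)-z_p)^+$.

Take any maximum flow $F$ and put $y'_{pq}(\alpha)=y_{pq}(\alpha)+F_{pq}-F_{qp}$. These numbers are antisymmetric and at most $U_{pq}$. Write $h'_p(\alpha)$ for their heights.

Let $R\subseteq\mathcal V$ be the set of vertices reachable from the source in the residual network. By the max-flow min-cut theorem [11], $R$ together with the source forms the inclusion-wise least source side of a minimum cut. Arcs leaving that side are saturated, and arcs entering it carry no flow.

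For $S\subseteq\mathcal V$, let $x^S$ be the labeling obtained from $x$ by giving $\alpha$ to all of $S$; it is called an *α-expansion* of $x$. Define

$$Q(S)=\sum_{p\notin S}z_p+\sum_{p\in S}c_p(\alpha)+\sum_{p\in S,\ q\notin S,\ p\sim q}U_{pq}.\tag{5}$$

Thus vertices outside $S$ keep their charges, while vertices in $S$ pay for $\alpha$ and for the edges leaving $S$.

**Lemma 3.1 (Improve or Certify).** *The set $R$ minimizes $Q$, and $y'_{pq}(\alpha)=U_{pq}$ on every edge with $p\in R$ and $q\notin R$. Moreover:*

*(a) if $R\ne\emptyset$, then $Q(R)<\sum_p z_p$;*

*(b) if $R=\emptyset$, then $h'_p(\alpha)\ge z_p$ for all $p$.*

*Proof.* Put $m_p=\min(z_p,h_p(\alpha))$. The cut with $S$ on the source side has capacity

$$\sum_{p\notin S}(z_p-m_p)+\sum_{p\in S}(h_p(\alpha)-m_p)+\sum_{p\in S,\ q\notin S,\ p\sim q}\bigl(U_{pq}-y_{pq}(\alpha)\bigr)=Q(S)-\sum_p m_p,$$

because the terms $y_{pq}(\alpha)$ with both endpoints in $S$ cancel in pairs. So $R$ is the least minimizer of $Q$. Since $Q(\emptyset)=\sum_p z_p$, this gives (a). Saturation of the cut gives $y'_{pq}(\alpha)=U_{pq}$ on the edges leaving $R$.

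If $R=\emptyset$, every source arc is saturated. Flow conservation at $p$ then gives
$$h'_p(\alpha)\ge h_p(\alpha)+(z_p-h_p(\alpha))^+-(h_p(\alpha)-z_p)^+=z_p.\qquad\square$$

### 3.2 The Approximation Factor from Fixed Capacities

The simplest use of the lemma divides each separation cost equally between its endpoints and takes the same ceilings for every label.

**Theorem 3.2.** *Given any labeling $x$, at most $|\mathcal L|$ maximum flows yield either a strictly cheaper expansion of $x$ or a feasible dual vector $\bar y$ with $\mathrm{COST}(x)\le f\,D(\bar y)$.*

*Proof.* For each label, apply Lemma 3.1 with

$$y=0,\qquad U_{pq}=f\,u_{pq},\qquad z_p=c_p(x_p)+\tfrac12\sum_{q\sim p}\theta_{pq}(x_p,x_q).$$

Then $\sum_p z_p=\mathrm{COST}(x)$. Also $\mathrm{COST}(x^S)\le Q(S)$: edges inside $S$ cost nothing, edges leaving $S$ cost at most $fu_{pq}$, and the others are paid for by the charges of their endpoints.

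If $R\ne\emptyset$ for some label, then $x^R$ is cheaper than $x$ by (a). Otherwise, by (b), the flows together form a vector $y'$ with $y'_{pq}(a)\le fu_{pq}$ and $D(y')\ge\mathrm{COST}(x)$. By the Scaling Principle, $\bar y=y'/f$ works. $\square$

There are finitely many labelings, so repeating this step is already a certified $f$-approximation algorithm, for metrics and nonmetrics alike. The algorithms of [1] use other shares and ceilings, and start each flow from the previous dual vector. Lemma 3.1 allows for all of this.

### 3.3 Applying the Lemma to the Original Algorithms

Each algorithm of [1] keeps a pair $(x,y)$. Call an edge *free* for $\alpha$ if neither endpoint is labeled $\alpha$. An *α-iteration* has three steps.

1. **Pre-edit.** The values $y(\alpha)$ on free edges may be overwritten.
2. **Flow.** Form the network of Section 3.1 with $z_p=h_p(x_p)$. The algorithm chooses the ceilings on free edges, and $U_{pq}=y_{pq}(\alpha)$ on all other edges. Replace $y(\alpha)$ by $y'(\alpha)$ and $x$ by $x^R$.
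3. **Post-edit.** Shares may be adjusted, keeping $y$ antisymmetric.

A *pass* consists of one iteration for each label. As in [1, Section 3.1], the algorithm stops after a pass during which no vertex changes its label.

A vertex already labeled $\alpha$ meets only arcs of capacity zero, so it is not in $R$. (In [1] such a vertex is given a source arc of capacity 1, which carries no flow and changes no label.) Hence no label changes exactly when $R=\emptyset$, and we then call the iteration *idle*.

Steps 1 and 2 preserve the shares of every vertex outside $R$. Indeed, either its label is not $\alpha$, or none of its edges is free. In the sum of the new heights $h'_p(\alpha)$ over $R$, the edges inside $R$ cancel and the edges leaving $R$ are at their ceilings. Therefore

$$\text{after Step 2,}\qquad Z=Q(R).\tag{6}$$

**Lemma 3.3.** *Suppose that post-edits never increase $Z$ and do nothing in idle iterations, and that $Z$ takes finitely many values between iterations. Then the algorithm stops. Its final pair satisfies $h_p(x_p)=\min_a h_p(a)$ for all $p$, and each $y(\alpha)$ obeys the ceilings of the last α-iteration.*

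*Proof.* Idle iterations preserve $Z$. All others strictly decrease it, by (6) and Lemma 3.1(a). So some pass is entirely idle. During that pass, $x$ and the charges $z_p=h_p(x_p)$ are constant, and $y(\alpha)$ is written only by the α-iteration. That iteration leaves $y_{pq}(\alpha)\le U_{pq}$ and, by Lemma 3.1(b), $h_p(\alpha)\ge z_p$. $\square$

## 4 The PD1 Algorithm

PD1 starts from any labeling. It sets $s_{pq}=s_{qp}=u_{pq}$ on edges with $x_p\ne x_q$, sets the conjugate variables by antisymmetry, and sets all other variables to zero. It has no pre-edit, and its ceiling on a free edge is $U_{pq}=u_{pq}$. Its post-edit sets $y_{pq}(\alpha)=y_{qp}(\alpha)=0$ on every edge whose endpoints are both labeled $\alpha$. (In [1] this is done when one of the two values is negative, which is the same by antisymmetry.)

The following is [1, Theorem 4.1], with termination included.

**Theorem 4.1.** *For real data and any initial labeling, PD1 stops, and its final pair satisfies*

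$$h_p(x_p)=\min_a h_p(a),\qquad \ell_{pq}\ge\theta_{pq}(x_p,x_q)/f,\qquad y_{pq}(a)\le u_{pq}\tag{7}$$

*for all vertices, edges, and labels. Hence $y$ is feasible, (4) holds with $f_1=1$ and $f_2=f$, and $\mathrm{COST}(x)\le f\,D(y)$.*

*Proof.* The bound $y_{pq}(a)\le u_{pq}$ holds at the start, and neither the ceilings nor the post-edit can break it. In particular, all capacities are nonnegative.

Between iterations, each edge is in one of four states. Writing $u=u_{pq}$,

$$(s_{pq},s_{qp})=(0,0)\ \text{ if }x_p=x_q,\qquad (s_{pq},s_{qp})\in\{(u,0),(0,u),(u,u)\}\ \text{ if }x_p\ne x_q.\tag{8}$$

This holds initially. After an α-iteration, an edge with both endpoints labeled $\alpha$ has shares $(0,0)$. Any other edge either avoids $R$ and keeps its labels and shares, or is a free edge with $p\in R$ and $q\notin R$. In the latter case $s_{pq}$ becomes $u$, by Lemma 3.1, and $s_{qp}$ stays in $\{0,u\}$.

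By (3) and (8), $Z$ takes finitely many values. The post-edit changes no load, and by (8) it does nothing in an idle iteration. Lemma 3.3 now gives termination and the first condition of (7). The second follows from (8) and (2), and the Scaling Principle with $\rho=1$ gives feasibility. $\square$

## 5 The PD2 Algorithm

In this section, $d$ satisfies the triangle inequality and $1/f\le\mu\le1$. Let $\mathrm{COST}_\mu$ be the cost (1) with every $\theta_{pq}$ multiplied by $\mu$.

PD2$_\mu$ starts with both shares of each edge equal to $\mu\theta_{pq}(x_p,x_q)/2$. Consider a free edge $(p,q)\in\mathcal E$ with labels $a=x_p$ and $b=x_q$. The pre-edit sets $y_{qp}(\alpha)=\mu\theta_{pq}(a,\alpha)-s_{pq}$. The arc $q\to p$ gets capacity zero, and the arc $p\to q$ gets capacity

$$\mu\bigl(\theta_{pq}(a,\alpha)+\theta_{pq}(\alpha,b)-\theta_{pq}(a,b)\bigr)\ge0.\tag{9}$$

The post-edit divides the load of an edge anew so that both shares are nonnegative. We allow any such division, with the convention that an edge needing no repair is left alone.

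### 5.1 Equivalence with α-Expansion

We show that, between iterations,

$$s_{pq}\ge0,\qquad \ell_{pq}=\mu\,\theta_{pq}(x_p,x_q).\tag{10}$$

This holds initially. Suppose it holds before an α-iteration. Then, for every ordered pair of neighbors,

$$U_{pq}+s_{qp}=\mu\,\theta_{pq}(\alpha,x_q).\tag{11}$$

On a free edge, one direction is the pre-edit itself, and the other follows by adding (9) to $y_{pq}(\alpha)$ and using (10). On any other edge, the left side is $0$ if $x_q=\alpha$ and is $\ell_{pq}$ if $x_p=\alpha$, as required.

Now collect the terms of (5) by edge. An edge contributes $0$ if it lies inside $S$, the quantity (11) if it leaves $S$, and $\ell_{pq}$ if it avoids $S$. Hence

$$Q(S)=\mathrm{COST}_\mu(x^S)\qquad\text{for every }S.\tag{12}$$

For $S=R$, these contributions are the loads after the flow step. So (10) holds again after the post-edit. Since $R$ minimizes $Q$, we have proved the following, which contains [1, Theorem 5.2].

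**Theorem 5.1.** *Each α-iteration of PD2$_\mu$ selects an α-expansion of least $\mathrm{COST}_\mu$. In particular, PD2$_{\mu=1}$ is the α-expansion algorithm.*

### 5.2 The Approximation Guarantee

**Theorem 5.2.** *PD2$_\mu$ stops. Its final pair satisfies (10), $h_p(x_p)=\min_a h_p(a)$, and $y_{pq}(a)\le\mu fu_{pq}$. The vector $\bar y=y/(\mu f)$ is feasible and satisfies (4) with $f_1=\mu f$ and $f_2=f$. Thus $\mathrm{COST}(x)\le f\,D(\bar y)$.*

*Proof.* By (10), $Z=\mathrm{COST}_\mu(x)$ takes finitely many values, and an idle iteration leaves nothing to repair. So Lemma 3.3 applies. All ceilings are at most $\mu fu_{pq}$, by (11), (10), and (2).

Apply the Scaling Principle with $\rho=\mu f$. The heights of $\bar y$ at $p$ are at least $h_p(x_p)/\rho$, and its loads are $\theta_{pq}(x_p,x_q)/f$. These are the conditions (4). $\square$

## 6 PD3: The Nonmetric Case

We now drop the triangle inequality and take $\mu=1$. A free edge $(p,q)\in\mathcal E$ with labels $a,b$ is *conflicting* if $d(a,b)>d(a,\alpha)+d(\alpha,b)$. On such an edge, (9) may be negative. The three variants of PD3 differ from PD2 in how they avoid this.

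**PD3$_a$ algorithm.** The capacity (9) of a conflicting edge is replaced by zero. For that arc, (11) becomes

$$U_{pq}+s_{qp}=\theta_{pq}(a,b)-\theta_{pq}(a,\alpha),$$

which lies between $\theta_{pq}(\alpha,b)$ and $fu_{pq}$. If the arc leaves $R$, the post-edit also lowers its load to the true cost $\theta_{pq}(\alpha,b)$. Thus (10) is kept, post-edits never increase $Z$ and do nothing in idle iterations, and all ceilings are at most $fu_{pq}$. The proof of Theorem 5.2 applies unchanged.

**PD3$_b$ algorithm.** The capacity (9) of a conflicting edge is replaced by $+\infty$, which Lemma 3.1 permits. Then $Q(S)=+\infty$ if $x^S$ gives the labels $(\alpha,b)$ to a conflicting edge, and (12) holds for every other $S$. The minimizer $R$ has finite $Q$, so (10) is kept, and $x^R$ is a cheapest expansion among those not excluded.

**PD3$_c$ algorithm.** Each α-iteration begins by reducing any load that exceeds $\theta_{pq}(a,\alpha)+\theta_{pq}(\alpha,b)$ to that value. Our convention is that this is done by decreasing shares while keeping them nonnegative. The term $\theta_{pq}(a,b)$ in (9) is then replaced by $\ell_{pq}$, so (11) holds on free edges. Put

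$$c_0=\max_{a\ne b}\ \frac{d(a,b)}{\min_{e\in\mathcal L}\bigl(d(a,e)+d(e,b)\bigr)}.$$

Relabeling an endpoint resets a load to the true separation cost. So each load is a separation cost or a sum of two, and

$$\theta_{pq}(x_p,x_q)/c_0\le\ell_{pq}\le\theta_{pq}(x_p,x_q).$$

Hence $Z$ takes finitely many values. Reductions do not increase $Z$, and all ceilings are at most $fu_{pq}$.

The proof of Lemma 3.3 needs one addition, since reductions may occur in the last pass. Decreasing $s_{pq}$ lowers only the active height at $p$, raises a nonactive height at $q$, and keeps both affected variables in $[-fu_{pq},fu_{pq}]$. It therefore preserves the inequalities $h_v(e)\ge h_v(x_v)$ and the bound $fu_{pq}$ already obtained in that pass. Scaling by $f$ now gives (4) with $f_1=f$ and $f_2=c_0f$.

We have proved the following, which includes [1, Theorem 6.1].

**Theorem 6.1.** *Under the conventions above, PD3$_a$ and PD3$_c$ stop with $y/f$ feasible. Their final labelings cost at most $f\,D(y/f)$ and $c_0f\,D(y/f)$, respectively. Each α-iteration of PD3$_b$ selects a cheapest α-expansion among those that do not give $\alpha$ to $p$ while leaving $q$ unchanged on a conflicting edge $(p,q)$.*

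## 7 Conclusions

The guarantees of the primal-dual graph-cut algorithms all follow from one fact: up to a constant, the capacity of a cut is the total charge $Q(S)$ after a relabeling. A nonempty least minimum cut lowers that total, and an empty one supplies the dual variables for a label. With equal shares and fixed ceilings, this gives the factor $2d_{\max}/d_{\min}$ immediately. For PD1 itself, the only further observation is the list of edge states (8).

The proofs treat each edge separately. They therefore remain valid when every edge has its own distance, with $u_{pq}$ defined edge by edge and with $f$ and $c_0$ taken as maxima over the edges.
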